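# On the independent dominating set polytope of cacti, circular interval graphs and their compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahjoub and Mailfert described the independent dominating set polytope of a cycle by linear inequalities. We extend their theorem to every graph whose blocks can be reduced to circular interval (that is, proper circular-arc) graphs by deleting simple nodes. This class contains all cacti, all powers of cycles and all strongly chordal graphs. The description uses only the node variables. It consists of the trivial inequalities, the clique inequalities and one further explicit family, and the resulting system can be separated in polynomial time. The same proof describes the dominating set polytope of every graph whose blocks are circular interval graphs, and hence of every cactus. We also describe the independent dominating set polytope of fuzzy circular interval graphs.

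## 1. Introduction

Let $G=(V,E)$ be a graph, and let $N[u]=N_G[u]$ consist of the node $u$ and its neighbors. A set $S\subseteq V$ is *independent* if its nodes are pairwise nonadjacent, and *dominating* if it meets every $N[u]$. The *independent dominating set polytope* $P_{ID}(G)$ is the convex hull of the incidence vectors $x^S$ of the sets with both properties. The *dominating set polytope* $P_D(G)$ is defined in the same way from the dominating sets.

Minimizing a linear function over $P_{ID}(G)$ is NP-hard for chordal graphs [13] and for line graphs [22]. The minimum weight independent dominating set problem is polynomial for strongly chordal graphs [15] and for circular-arc graphs [7].

Write $x(A)=\sum_{u\in A}x(u)$. Every point of $P_{ID}(G)$ satisfies the *trivial*, *clique* and *neighborhood inequalities*

$$x(u)\ge 0\qquad\text{for all }u\in V,\tag{1}$$

$$x(K)\le 1\qquad\text{for all cliques }K,\tag{2}$$

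$$x(N[u])\ge 1\qquad\text{for all }u\in V.\tag{3}$$

Farber [15] proved that these suffice for strongly chordal graphs. Mahjoub and Mailfert [19] proved that for a cycle on $n$ nodes it is enough to add $\lceil n/3\rceil\le x(V)\le\lfloor n/2\rfloor$ and the inequalities of Contenza [9]. The latter can be written as

$$\sum_{w\in W}x(N[w])-x(V)\ \ge\ k-\left\lfloor\frac{n-3k}{2}\right\rfloor,\tag{4}$$

where $W$ is the node set of an induced matching with $k$ edges and $0<3k<n$. They also treated cycles whose nodes are replaced by cliques of twins. We are not aware of a later extension of either description.

Our main result, Theorem 2.3, describes $P_{ID}(G)$ for a class $\mathcal G$ that contains all these graphs. The class also contains every graph whose blocks are circular interval or strongly chordal, with no restriction on the number of blocks or on their arrangement. Inequalities that involve arbitrarily many blocks turn out to be necessary, even for cacti. We do not claim that our system is minimal.

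The closest earlier work treats independence and domination separately. Eisenbrand, Oriolo, Stauffer and Ventura [12] described the independent set polytope of fuzzy circular interval graphs, building on Bartholdi, Orlin and Ratliff [3]. Bianchi, Nasini, Tolomei and Torres [4] adapted their method to $P_D(G)$ for circular interval graphs. Intersecting these two polytopes does not give $P_{ID}(G)$. For the 6-cycle the intersection contains the cube $[1/3,1/2]^6$, whereas $P_{ID}(G)$ has five vertices.

One-node cutsets were studied for $P_D(G)$ by Bouchakour and Mahjoub [6]. For cacti, Bouchakour et al. [5] found families of facets of $P_D(G)$, and Baïou and Barahona [2] gave an extended formulation. As far as we know, a complete description in the node variables was missing. Theorem 2.5 supplies one.

We use the slicing and potential method of [3,4,12]. We extend it to handle packing and covering constraints together, and to allow each node to remain undominated with a prescribed probability. These probabilities let us glue blocks at cut nodes, and they can then be eliminated explicitly.

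Section 2 presents the inequalities and studies a single block. Section 3 proves the main theorem and recovers the theorem of [19]. Section 4 deals with separation, and Section 5 with fuzzy circular interval graphs.

We end this section with terminology. Graphs are finite, with no loops or parallel edges, and $\alpha^+=\max(\alpha,0)$. A *block* is a maximal connected subgraph with no cut node of its own. We identify it with its node set, and $b(u)$ denotes the number of blocks containing $u$. A *cactus* is a graph whose blocks are single nodes, edges or cycles.

An *interval* of a cyclically ordered set is a nonempty set of consecutive elements, possibly the whole set. A graph is a *circular interval graph* if its nodes can be cyclically ordered so that every edge lies in an interval that is a clique. These are exactly the proper circular-arc graphs. In such a graph each $N[u]$ is an interval, being a union of intervals that contain $u$.

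A node $v$ is *simple* if the sets $N[u]$, $u\in N[v]$, form a chain under inclusion. In that case $N[v]$ is a clique. A graph is strongly chordal if and only if each of its induced subgraphs has a simple node [14]. A *core* of a graph is a nonempty node set left after deleting zero or more nodes one at a time, each simple when it is deleted. We let $\mathcal G$ be the class of graphs in which every block has a core that induces a circular interval graph.

## 2. The polytope $P_{ID}(G)$

### 2.1. Description

Let $X$ be a finite set and $C\subseteq X$. Take a set $\mathcal K$ of subsets of $X$ and an indexed family $(M_w)_{w\in W}$ of subsets of $X$. Put $t=|\mathcal K|+|W|$, and let $d(v)$ be the number of these $t$ sets that contain $v$. Let $p\ge2$ be an integer that does not divide $t$, and write $t=pq+r$ with $0<r<p$. The *family function* of these data is

$$f(x)=r\bigl(q+1-x(C)\bigr)-\sum_{K\in\mathcal K}\bigl(1-x(K)\bigr)-\sum_{v\in C}(d(v)-p)^+x(v)-\sum_{v\in X\setminus C}d(v)x(v).\tag{5}$$

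This combines the ideas behind the clique family inequalities [20] and the row family inequalities [1]. The following rounding argument is of the kind used in [17].

**Lemma 2.1.** *If $S\subseteq X$ and $|S\cap K|\le1$ for all $K\in\mathcal K$, then at least $f(x^S)$ indices $w\in W$ satisfy $S\cap M_w=\emptyset$.*

**Proof.** Let $j$ be the number of such indices, let $k=|S\cap C|$, and put

$$\sigma=j+\sum_{K\in\mathcal K}(1-|S\cap K|)+\sum_{v\in S\cap C}(d(v)-p)^++\sum_{v\in S\setminus C}d(v).$$

We must show that $\sigma\ge r(q+1-k)$. As $\sigma\ge0$, this holds if $k\ge q+1$. From $j\ge\sum_{w\in W}(1-|S\cap M_w|)$ we get

$$\sigma\ge t-\sum_{v\in S\cap C}\min(d(v),p)\ge t-pk=p(q-k)+r.$$

If $k\le q$, the last expression is at least $r(q+1-k)$. □

Let $H$ be a graph and $W\subseteq V(H)$. A *bound* for $(H,W)$ is one of the following affine functions:

- (a) the zero function;
- (b) $1-x(N_H[w])$, provided that $W=\{w\}$;
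- (c) a family function in which $X=V(H)$, the members of $\mathcal K$ are cliques of $H$, and $M_w=N_H[w]$ for $w\in W$.

There are finitely many bounds, since (5) does not depend on $p$ once $p>t$. Say that $S$ *misses* $w$ in $H$ if $S\cap N_H[w]=\emptyset$. For every bound $f$, an independent set $S$ of $H$ misses at least $f(x^S)$ nodes of $W$. This is clear for (a) and (b), and it is Lemma 2.1 for (c).

Now choose a set $W\subseteq V$ and, for every block $B$ of $G$, a bound $f_B$ for $(B,W\cap B)$. The corresponding *tree inequality* is

$$\sum_B f_B(x)\ \le\ \sum_{u\in W}(b(u)-1)(1-x(u)).\tag{6}$$

Taking $W=\{u\}$, with bound (b) in the blocks containing $u$ and zero elsewhere, gives (3).

**Theorem 2.2.** *For every graph $G$, the tree inequalities hold on $P_{ID}(G)$.*

**Proof.** Let $S$ be an independent dominating set. At $x^S$, the left side of (6) is at most the number of pairs $(B,u)$ such that $u\in W\cap B$ and $S\cap B$ misses $u$ in $B$. A node of $S$ occurs in no such pair. Any other node $u$ has a neighbor in $S$, so it occurs in at most $b(u)-1$ pairs. □

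**Theorem 2.3.** *If $G\in\mathcal G$, then $P_{ID}(G)$ is the set of solutions of (1), (2) and (6).*

Two special cases have a simpler form.

**Corollary 2.4.** (i) *If $G$ is a circular interval graph, then $P_{ID}(G)$ is described by (1)–(3) and*

$$r\,x(V)+\sum_{v\in V}(d(v)-p)^+x(v)+\sum_{K\in\mathcal K}(1-x(K))\ \ge\ r\lceil t/p\rceil.\tag{7}$$

*Here $\mathcal K$ is a set of cliques, $W\subseteq V$, $M_w=N[w]$, and $t,d,p,r$ are as in (5).*

(ii) *If $G$ is a cactus, family functions are needed in (6) only for the blocks $B$ that are cycles of length at least four. One may take $C=B$, and either $p=2$ with $\mathcal K$ a set of edges, or $p=3$ with $\mathcal K=\emptyset$ and $B\subseteq W$.*

The method also applies when independence is not required.

**Theorem 2.5.** *If every block of $G$ is a circular interval graph, then $P_D(G)$ is described by $0\le x\le1$ and the tree inequalities in which each family function $f_B$ has $C=B$ and uses only one-node cliques.*

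These three statements are proved in Section 3.

As an example, let $G_k$ be the following chain of $k$ cycles of length seven. Its $i$th block consists of the two paths $u_{i-1},a_i,a_i',u_i$ and $u_{i-1},v_i,w_i,v_i',u_i$. Put $P_i=\{v_i,w_i,v_i'\}$, and let $W$ consist of all nodes $u_i$, $v_i$ and $v_i'$. In the $i$th block, take $C$ to be the whole block, $\mathcal K=\{\{a_i,a_i'\}\}$ and $p=2$. The family function is $2-x(u_{i-1})-x(u_i)-x(P_i)$, and (6) becomes

$$\sum_{i=0}^k x(u_i)+\sum_{i=1}^k x(P_i)\ \ge\ k+1.\tag{8}$$

**Proposition 2.6.** *Every linear description of $P_{ID}(G_k)$ in the node variables contains a constraint whose support meets all of $P_1,\dots,P_k$.*

**Proof.** Let $\delta=1/(k+1)$ and define

$$\bar x(u_i)=0,\quad \bar x(a_i)=1-i\delta,\quad \bar x(a_i')=i\delta,\quad \bar x(v_i)=\bar x(v_i')=\delta,\quad \bar x(w_i)=1-\delta.$$

This point violates (8).

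Fix $j\in\{1,\dots,k\}$ and choose $\theta$ uniformly in $\{0,\dots,k\}$. Let $S$ contain $a_i$ for $i\le\theta$ and $a_i'$ for $i>\theta$. Add $v_i$ and $v_i'$ if $i=j$, or $i=\theta+1<j$, or $i=\theta>j$. For every other $i$, add $w_i$.

The set $S$ is independent. Its nodes $a_i,a_i'$ dominate all of $u_0,\dots,u_k$ except $u_\theta$, and one of its pairs $v_i,v_i'$ dominates $u_\theta$. Hence $S$ is dominating. The mean of $x^S$ agrees with $\bar x$ outside $P_j$. So every valid constraint violated by $\bar x$ has a nonzero coefficient in $P_j$. □

### 2.2. Structural properties

Let $X=\{1,\dots,n\}$ be cyclically ordered. Let $\mathcal Q$ be a set of intervals with union $X$, and let $(M_w)_{w\in Y}$ be a finite family of intervals. A *packing* is a subset of $X$ that meets every member of $\mathcal Q$ at most once. We consider pairs $(x,z)\in\mathbb R^X\times\mathbb R^Y$ satisfying

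$$x\ge0,\qquad x(K)\le1\quad(K\in\mathcal Q),\qquad z(w)\ge(1-x(M_w))^+\quad(w\in Y).\tag{9}$$

Such a pair is *realizable* if there is a random packing $S$ with

$$\Pr(v\in S)=x(v)\quad(v\in X),\qquad \Pr(S\cap M_w=\emptyset)\le z(w)\quad(w\in Y).$$

The next three lemmas have counterparts for pure packing in [12] and for pure covering in [4]. We prove the first by systematic sampling [18].

**Lemma 2.7.** *If (9) holds and $x(X)$ is an integer, then $(x,z)$ is realizable.*

**Proof.** If $x=0$, take $S=\emptyset$. Otherwise cut a circle of circumference $x(X)$ into consecutive half-open segments of lengths $x(1),\dots,x(n)$. Mark the points $\theta,\theta+1,\dots,\theta+x(X)-1$, where $\theta$ is uniform in $[0,1)$. Let $S$ be the set of elements whose segment contains a mark.

A half-open segment of length $\lambda\le1$ contains at most one mark, and it contains one with probability $\lambda$. A longer segment always contains a mark. Each interval $I$ corresponds to a segment of length $x(I)$, so $S$ has the required properties. □

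Suppose now that (9) holds and $x(X)=q+\mu$, where $q$ is an integer and $0<\mu<1$. Put $\gamma=\mu(1-\mu)$ and

$$\rho(s)=\max\{(1-\mu)s,\,-\mu s\}=(1-\mu)s+(-s)^+.$$

The function $\rho$ is nonnegative and subadditive, and it is additive on numbers of the same sign.

We build a digraph $D$ on $\mathbb Z_n$, allowing loops and parallel arcs. An interval $I=\{i+1,\dots,i+k\}$ gives a *forward arc* from $i$ to $i+k$ of length $k$, and a *backward arc* from $i+k$ to $i$ of length $-k$. If $I=X$, take $i=0$. The arcs of $D$ are of two kinds:

- *Short arcs* come from the one-element intervals and have label $0$.
- *Long arcs* come from the members of $\mathcal Q$ and from the sets $M_w$. They have label $1$ if forward and $-1$ if backward.

Let $\ell(a)$ be the length of an arc $a$ coming from $I$. For $h\in\mathbb R^X$, put $h(a)=h(I)$ if $a$ is forward and $h(a)=-h(I)$ if it is backward. The *excess* $s(a)$ is $x(a)$ minus the label of $a$. The *cost* of $a$ is

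$$c(a)=\rho(s(a))+\varepsilon(a),$$

where $\varepsilon(a)=z(w)-(1-x(M_w))^+\ge0$ for the two arcs of $M_w$, and $\varepsilon(a)=0$ otherwise.

By telescoping, the sum of $h(a)$ along a directed walk depends only on the start and the total length of the walk. A closed walk $\Gamma$ has total length $pn$ for an integer $p$, called its *winding number*, and

$$\sum_{a\in\Gamma}h(a)=p\,h(X).\tag{10}$$

Call $\Gamma$ *bad* if $c(\Gamma)<\gamma p$. A *circuit* is a closed walk with no repeated vertex.

**Lemma 2.8.** *If $D$ has no bad closed walk, then $(x,z)$ is realizable.*

**Proof.** No closed walk is negative for the weights $c(a)-\gamma\ell(a)/n$. Hence there is a potential $\pi$ with $\pi(j)-\pi(i)\le c(a)-\gamma\ell(a)/n$ for every arc $a$ from $i$ to $j$. Put $h(v)=\pi(v)-\pi(v-1)+\gamma/n$. Then $h(X)=\gamma$, and $h(a)\le c(a)$ for every arc. Written out, these conditions are

$$\begin{aligned}
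-\mu x(v)&\le h(v)\le(1-\mu)x(v) &&(v\in X),\\
(1-\mu)s_K&\le h(K)\le-\mu s_K &&(K\in\mathcal Q),\\
-z(w)-\mu s_w&\le h(M_w)\le z(w)+(1-\mu)s_w &&(w\in Y),
\end{aligned}$$

where $s_K=x(K)-1$ and $s_w=x(M_w)-1$.

Let $x^0=x-h/(1-\mu)$ and $x^1=x+h/\mu$. Then $x=(1-\mu)x^0+\mu x^1$, with $x^0(X)=q$ and $x^1(X)=q+1$. By the first two lines, both vectors are nonnegative and have sum at most $1$ on every $K\in\mathcal Q$.

Apply Lemma 2.7 to each $x^i$, with $z^i(w)=(1-x^i(M_w))^+$. Mix the two random packings with probabilities $1-\mu$ and $\mu$. The result has marginals $x$, and it avoids $M_w$ with probability at most

$$\bigl(h(M_w)-(1-\mu)s_w\bigr)^++\bigl(-h(M_w)-\mu s_w\bigr)^+.$$

This quantity is the largest of $0$, the two expressions in parentheses, and their sum $-s_w$. Each of the four is at most $z(w)$, by (9) and the third line above. □

**Lemma 2.9.** (i) *If $D$ has a bad closed walk, then it has a bad circuit with no backward long arc.*

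(ii) *Let $\Gamma$ be such a circuit, with winding number $p$. Let $\mathcal K\subseteq\mathcal Q$ and $W\subseteq Y$ index its long arcs. These data, with $C=X$, define a family function $f$, and $z(W)<f(x)$.*

**Proof.** (i) Choose a bad closed walk with the fewest long arcs and, subject to this, the fewest arcs. It is a circuit, since otherwise it splits into two closed walks with fewer arcs, one of which is bad.

Let $p$ be its winding number and $t$ the sum of its labels, and put $r=t-pq$. By (10) its total excess is $p\mu-r$. Subadditivity gives $\rho(p\mu-r)<\gamma p$, that is,

$$(1-\mu)(p\mu-r)<\gamma p\qquad\text{and}\qquad\mu(r-p\mu)<\gamma p.$$

Therefore

$$0<r<p.\tag{11}$$

This computation applies to every bad closed walk. It shows that $t>0$, so there is a forward long arc.

Suppose that there is also a backward long arc. Then some subwalk consists of two long arcs of opposite directions with only short arcs between them. Its labels sum to zero. Replace it by a walk with the same start and total length, made of short arcs all in one direction. The total excess is unchanged, and the new excesses all have one sign, so the cost does not increase. We obtain a bad closed walk with fewer long arcs, a contradiction.

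(ii) Here $t=|\mathcal K|+|W|$. By (11), $p\ge2$, and $q$ and $r$ are the quotient and remainder of $t$ on division by $p$.

Let $R$ be the set of elements whose backward short arc lies in $\Gamma$. Applying (10) to unit vectors gives $d(v)\le p+1$ for $v\in R$ and $d(v)\le p$ for $v\notin R$.

The number $(-s(a))^++\varepsilon(a)$ is $0$ on a forward short arc and $x(v)$ on the backward short arc of $v$. It is $1-x(K)$ on the forward arc of $K$, and $z(w)$ on the forward arc of $M_w$. Hence

$$0>c(\Gamma)-\gamma p=-(1-\mu)r+x(R)+\sum_{K\in\mathcal K}(1-x(K))+z(W)\ge z(W)-f(x),$$

where the last step uses $1-\mu=q+1-x(X)$. □

We return to graphs. A pair $(x,z)$ of vectors on $V(H)$ is *realizable in $H$* if some random independent set of $H$ contains each node $u$ with probability $x(u)$ and misses it with probability at most $z(u)$. Taking expectations shows that such a pair satisfies

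$$z(W)\ge f(x)\qquad\text{for all }W\subseteq V(H)\text{ and all bounds }f\text{ for }(H,W).\tag{12}$$

Suppose that $H$ has a core $C$ that induces a circular interval graph. We apply the preceding lemmas with $X=Y=C$ and $M_w=N_H[w]\cap C$, taking for $\mathcal Q$ the maximal intervals that are cliques. The packings are then the independent sets of $H[C]$. For $u\in A\subseteq V(H)$, put

$$z_A(u)=z(u)+x(N_H[u]\setminus A).$$

We call $(x|_C,z_C)$ the *core pair*.

**Lemma 2.10.** *Let $H$ and $C$ be as above, and let $x$ satisfy (1) and (2) in $H$.*

(i) *Suppose that $z(u)\ge(1-x(N_H[u]))^+$ for all $u$. Then the core pair satisfies (9). If the core pair is realizable, then $(x,z)$ is realizable in $H$.*

(ii) *If (12) holds, then $(x,z)$ is realizable in $H$.*

**Proof.** (i) The first assertion follows from the definition of $z_C$. For the second, restore the deleted nodes in reverse order. Suppose that $S$ realizes $(x|_A,z_A)$ in $H[A]$, that $A'=A\cup\{v\}$, and that $v$ is simple in $H[A']$.

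The set $K=N_H[v]\cap A'$ is a clique. For $u\in K$, let $E_u$ be the event $S\cap N_H[u]=\emptyset$. These events form a chain because $v$ is simple. Moreover,

$$\Pr(E_v)=1-x(K\setminus\{v\})\ge x(v).$$

After adjoining an independent uniform variable to the probability space, we can choose an event $F\subseteq E_v$ of probability $x(v)$ that contains or is contained in each $E_u$. Add $v$ to $S$ when $F$ occurs.

The new set is independent and has the required marginals. It misses $u\in K$ with probability $(\Pr(E_u)-x(v))^+$. For $u\ne v$, this is at most $(z_A(u)-x(v))^+=z_{A'}(u)$. For $u=v$, it equals $1-x(K)\le z_{A'}(v)$. Nothing changes for nodes outside $K$.

(ii) Bounds (a) and (b) give the hypothesis of (i). Suppose that the core pair is not realizable. Lemmas 2.7–2.9 then give a family function $f'$ on $C$ with $z_C(W)<f'(x)$. The function

$$f(x)=f'(x)-\sum_{w\in W}x(N_H[w]\setminus C)\tag{13}$$

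is the bound of type (c) for $(H,W)$ with the same $C$, $\mathcal K$ and $p$. It satisfies $z(W)<f(x)$, contrary to (12). □

## 3. Proof of Theorem 2.3

Let $G\in\mathcal G$, and let $x$ satisfy (1), (2) and (6). In view of Theorem 2.2, it remains to show that $x\in P_{ID}(G)$. This polytope is the product of the polytopes of the components, so we may assume that $G$ is connected.

Join each block to the nodes it contains. This gives a tree, which we root at a node $u_0\in V$. Every block has one parent node, and its other nodes are its children. Put $\kappa(u)=(b(u)-1)(1-x(u))$.

**Lemma 3.1.** *There are vectors $z_B\in\mathbb R^B$, one for each block $B$, such that every pair $(x|_B,z_B)$ satisfies (12) and*

$$\sum_{B\ni u}z_B(u)\le\kappa(u)\qquad\text{for all }u\in V.\tag{14}$$

**Proof.** We work from the leaves to the root. Once the child blocks of a node $v$ have been treated, put

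$$m(v)=\kappa(v)-\sum_{B\text{ child of }v}z_B(v).$$

For a block $B$ with parent $u$, put $z_B(v)=m(v)$ for each child $v$, and

$$z_B(u)=\max\bigl\{f(x)-m(Z\setminus\{u\}) : u\in Z\subseteq B,\ f\text{ a bound for }(B,Z)\bigr\}.\tag{15}$$

Fix a pair $(Z_B,f_B)$ attaining this maximum.

For a node $v$, let $W_v$ be the smallest set that contains $v$ and contains $Z_B$ whenever it contains the parent of $B$. Let $\mathcal B_v$ be the set of blocks whose parent lies in $W_v$. Then $W_v\cap B=Z_B$ for all $B\in\mathcal B_v$. The only other block meeting $W_v$ is the parent block of $v$, if there is one, and it meets $W_v$ in $\{v\}$. Induction from the leaves gives

$$m(v)=\kappa(W_v)-\sum_{B\in\mathcal B_v}f_B(x).\tag{16}$$

Thus $m(u_0)$ is the slack of a tree inequality, with the zero bound on the blocks outside $\mathcal B_{u_0}$. So $m(u_0)\ge0$, which is (14) for $u_0$. At every other node, (14) holds with equality by construction.

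Now let $B$ have parent $u$, and let $f$ be a bound for $(B,Z)$. If $u\in Z$, then $z_B(Z)\ge f(x)$ by (15). If $u\notin Z$, consider the tree inequality with $W=\bigcup_{v\in Z}W_v$. Use $f$ on $B$, the fixed bounds on the blocks of $\bigcup_{v\in Z}\mathcal B_v$, and zero elsewhere. By (16) its slack is $m(Z)-f(x)$. Hence $z_B(Z)\ge f(x)$ in this case too. □

**Lemma 3.2.** *If $(x|_B,z_B)$ is realizable in $B$ for every block $B$, and (14) holds, then $x\in P_{ID}(G)$.*

**Proof.** Let $S_B$ realize $(x|_B,z_B)$. The *state* of $u$ in $B$ is *chosen* if $u\in S_B$, *missed* if $S_B$ misses $u$ in $B$, and *covered* otherwise. Let $\delta_B(u)$ be the probability of the state covered. Then

$$1-x(u)-z_B(u)\le\delta_B(u)\le1-x(u),$$

so (14) gives $\sum_{B\ni u}\delta_B(u)\ge1-x(u)$.

For each node $u$, we first define a joint law of its states in the blocks that contain it. With probability $x(u)$, all these states are chosen. Otherwise, take a uniform point on a circle of circumference $1-x(u)$, around which segments of lengths $\delta_B(u)$ have been laid end to end. The state in $B$ is covered if the point lies in the segment of $B$, and missed if it does not. The segments cover the circle, so at least one state is covered. Each individual state has the same law as under $S_B$.

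We now sample from the root downward.

1. Draw the states of $u_0$ from their joint law.
2. When the state of the parent of $B$ in $B$ is known, draw $S_B$ conditionally on that state.
3. This determines the state in $B$ of each child $v$. Draw the other states of $v$ from their joint law, conditionally on that one.

By induction, every $S_B$ keeps its original law, and the states of every node have the joint law defined above.

Let $S=\bigcup_BS_B$. A node is chosen in all its blocks or in none, so $S\cap B=S_B$. Every edge lies in a block, and hence $S$ is independent. Every node is chosen or covered in some block, and hence $S$ is dominating. Finally, $x$ is the mean of $x^S$. □

Lemmas 3.1, 2.10(ii) and 3.2 together prove Theorem 2.3. Apart from (a) and (b), the proof needs only the bounds (13) that come from circuits with no backward long arc. Indeed, (12) and (15) may be restricted to these bounds throughout.

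**Proof of Corollary 2.4.** (i) Inequality (7) is $f(x)\le0$ with $C=V$, so it is valid by Lemma 2.1. Sufficiency follows from Lemmas 2.7–2.9 with $z=0$.

(ii) A block with at most three nodes has a one-node core. Its circuits have winding number at most $1$, so they give no family function.

For a longer cycle $B$, take $C=B$. Then $\mathcal Q$ is the edge set. In a circuit with winding number $p$, each node $v$ lies in the intervals of at least $p$ forward arcs, by (10). These arcs have distinct tails among $v-1,v-2,v-3$, so $p\le3$. If $p=3$, every vertex of $D$ is the tail of an arc of length $3$ in the circuit. The circuit then consists of all the neighborhood arcs. □

**Proof of Theorem 2.5.** If the members of $\mathcal K$ are single nodes, Lemma 2.1 holds for every set $S$. The proof of Theorem 2.2 then applies to all dominating sets.

Conversely, in each block let $\mathcal Q$ consist of the one-node sets, so that every subset is a packing. Carry out Lemma 3.1 with the bounds allowed in the statement. Lemmas 2.7–2.9 give a random subset of each block with the required probabilities. The construction in Lemma 3.2 combines these into a random dominating set with mean $x$. □

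**Remark 3.3.** For a cycle on $n\ge4$ nodes, our argument yields exactly the system of [19]. Let $x\notin P_{ID}(G)$ satisfy (1)–(3) and $\lceil n/3\rceil\le x(V)\le\lfloor n/2\rfloor$, and put $z=0$. Among the bad closed walks with no backward long arc, take one with the fewest arcs. It is a circuit. Since $n/3\le q$ and $q+1\le n/2$, (11) gives $2t<pn<3t$.

Here $\varepsilon=0$. Arcs of lengths $1$ and $3$ have nonnegative excess, and arcs of lengths $-1$ and $2$ have nonpositive excess. Both classes occur, because $2t<pn<3t$. Exchanging the lengths of two consecutive arcs of the same class preserves the cost. So a short arc could be moved next to an arc of the other class. The resulting pair has lengths $\{1,-1\}$, $\{1,2\}$ or $\{-1,3\}$. It could be deleted or replaced by one long arc at no greater cost, contrary to minimality.

Thus there is no short arc, $\mathcal K$ and $W$ are nonempty, $p=2$, and $d(v)=2$ for all $v$. If $w\in W$, the arc of an edge containing $w$ shares its tail or its head with the arc of $N[w]$. So the second set containing $w$ is a neighborhood. It follows that $W$ induces a matching, with $k$ edges say, and that $|\mathcal K|=n-3k$ is odd. Substituting $\sum_{K\in\mathcal K}x(K)=2x(V)-\sum_{w\in W}x(N[w])$ in the violated inequality (7) gives (4).

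## 4. Separation and algorithmic consequences

Given a rational vector $x$, we wish either to certify that $x\in P_{ID}(G)$ or to find an inequality of our system that it violates. The main step is to compute the maximum in (15) by a shortest path.

**Theorem 4.1.** *For $G\in\mathcal G$, the system (1), (2), (6) can be separated in polynomial time.*

**Proof.** We may assume that $G$ is connected. In each block, delete simple nodes until none is left or only one node remains. A simple node stays simple in every induced subgraph containing it. Hence the remaining set, unless it is a single node, is contained in every core. In either case it induces a circular interval graph. A suitable cyclic order can be found in polynomial time [11].

Check (1) and the clique inequalities used in Lemma 2.10. These correspond to the members of $\mathcal Q$ and to one clique for each deleted node, so a block $B$ has at most $|B|$ of them. If they all hold, carry out the recursion of Lemma 3.1 as follows.

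Let $B$ have parent $u$ and core $C$. First test whether $m(v)\ge(1-x(N_B[v]))^+$ for every child $v$. Then set provisionally

$$z_B(u)=\lambda_0=(1-x(N_B[u]))^+.$$

If $x(C)$ is an integer, keep this value. Otherwise form $D$ for the core pair, delete its backward long arcs, and give each remaining arc the weight $c(a)-\gamma\ell(a)/|C|$. The negative circuits are exactly the bad ones. If $u\in C$, let $a_u$ be the forward arc of $M_u$. Increasing $z_B(u)$ increases the weight of $a_u$ by the same amount and changes no other weight.

As a second test, check that no negative circuit avoids $a_u$. If $u\notin C$, check that there is no negative circuit at all.

Suppose that one of the two tests fails. Bounds (a) and (b), or Lemma 2.9(ii) with (13), then give a set $Z\subseteq B\setminus\{u\}$ and a bound $f$ with $m(Z)<f(x)$. As in Lemma 3.1, formula (16) turns this into a violated tree inequality.

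Suppose that both tests succeed. If $u\in C$, a shortest path computation gives a circuit $\Gamma$ through $a_u$ of minimum weight $\omega$. If $\omega<0$, raise $z_B(u)$ to $\lambda_0-\omega$. In all other cases keep $\lambda_0$.

In every case the final pair $(x|_B,z_B)$ is realizable, by Lemmas 2.7–2.10. By (12), $z_B(u)$ is therefore at least the maximum in (15). We also have a bound that attains it. If $z_B(u)=\lambda_0$, this is (a) or (b). Otherwise $\Gamma$ is bad whenever $z_B(u)$ is replaced by a value $\lambda\in[\lambda_0,\lambda_0-\omega)$. Its bound $f$, with node set $Z$, then satisfies $f(x)-m(Z\setminus\{u\})>\lambda$ for all these $\lambda$, so it attains $z_B(u)$.

At the root, if $m(u_0)<0$, then (16) gives a violated tree inequality. Otherwise $x\in P_{ID}(G)$ by Lemma 3.2. Each digraph has $O(|B|)$ arcs, and (16) shows that all the numbers computed have polynomial size. □

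The equivalence of separation and optimization [16] gives the following consequence.

**Corollary 4.2.** *For $G\in\mathcal G$ and rational node weights of arbitrary sign, a minimum weight independent dominating set can be found in polynomial time by the ellipsoid method applied to (1), (2) and (6).*

## 5. Fuzzy pairs

The twin operation of [19] replaces a node by a clique of nodes with the same neighbors. The following construction of Chudnovsky and Seymour [8] goes further, since it allows arbitrary edges between certain pairs of such cliques.

Let $\phi$ map $V$ to a circle. Take finitely many closed segments of the circle, each with two distinct ends, such that none contains another and no two share an end. The nonempty preimages of points are called *fibers*. The graph $G$ is a *fuzzy circular interval graph* with this representation if:

- every fiber is a clique;
- nodes with distinct images are nonadjacent when no segment contains both images;
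- nodes with distinct images are adjacent when some segment contains both images and they are not its two ends.

All other adjacencies are arbitrary. For example, every complement of a bipartite graph arises from a single segment.

For a segment, let $A$, $L$ and $A'$ be the preimages of its first end, its interior and its last end. Both $A\cup L$ and $L\cup A'$ are cliques or empty. If $A\cup A'$ contains two nonadjacent nodes, we call $(A,A')$ a *fuzzy pair*. A fiber belongs to at most one fuzzy pair. Between two fibers that do not form a fuzzy pair, either all edges or no edges are present. For each fiber $A$, put

$$M_A=\bigcap_{a\in A}N[a].$$

**Theorem 5.1.** *Let $G$ be a fuzzy circular interval graph with a fixed representation. Then $P_{ID}(G)$ is described by (1), (2), the inequalities $x(M_A)\ge1$ for all fibers $A$, and the inequalities (7) in which $\mathcal K$ is a set of cliques, $W$ is a set of fibers, and the sets $M_A$ replace the neighborhoods.*

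**Proof.** We first show that an independent set $S$ is dominating if and only if it meets every $M_A$. The condition is clearly sufficient. Conversely, a node that dominates some but not all of $A$ lies in the fuzzy partner of $A$. The set $S$ has at most one such node, so it cannot dominate $A$ without meeting $M_A$. Validity of the system now follows from Lemma 2.1.

Let $x$ satisfy the system. For a fuzzy pair $(A,A')$, let $A_0$ be the set of nodes of $A$ adjacent to all of $A'$, and let $A_1=A\setminus A_0$. Define $A_0'$ and $A_1'$ symmetrically. Let $J$ be the bipartite graph of nonadjacent pairs between $A_1$ and $A_1'$. Let $R$ be a node cover of $J$ that minimizes $x(R)$. By the weighted König–Egerváry theorem (see [21]), there is a vector $y\ge0$ on the edges of $J$, of total $x(R)$, whose sum $y_v$ over the edges at each node $v$ is at most $x(v)$.

Order $V$ cyclically according to $\phi$. Within each fuzzy pair, order $A$ as $A_1\cap R,\ A_1\setminus R,\ A_0$, and order $A'$ as $A_0',\ A_1'\setminus R,\ A_1'\cap R$. Let $\mathcal Q$ consist of the fibers, the preimages of the segments that give no fuzzy pair, and, for each fuzzy pair, the three sets

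$$A\cup L\cup A_0',\qquad A_0\cup L\cup A',\qquad (A\cup L\cup A')\setminus R.\tag{17}$$

Empty sets are omitted. All members of $\mathcal Q$ are both cliques and intervals.

For every fiber $U$, the set $M_U$ is the union of the members of $\mathcal Q$ that contain $U$. Such a member lies in $M_U$ because it is a clique. Conversely, if $v\in M_U\setminus U$, then $U\cup\{v\}$ is a clique contained in the preimage of a segment. It lies in that preimage if the segment gives no fuzzy pair, and in one of the first two sets of (17) otherwise. It follows that $M_U$ is an interval.

Lemmas 2.7–2.9, with $z=0$, now give a random packing $S$ with marginals $x$ that meets every $M_U$. Two nodes of $S$ can be adjacent only if their fibers form a fuzzy pair. We repair each fuzzy pair separately.

If $S$ meets both $A$ and $A'$, then (17) shows that it does so in $A_1$ and $A_1'$, and that it meets $R$. So this event has a probability $\beta\le x(R)$. Scale $y$ down to total $\beta$, and put $x'(v)=x(v)-y_v\ge0$. The probability that $S$ meets $A_1$ but not $A_1'$ is $x(A_1)-\beta=x'(A_1)$, and symmetrically for $A_1'$. Redraw $S\cap(A_1\cup A_1')$ as follows.

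- If it has two nodes, replace them by the ends of an edge of $J$, chosen with probability proportional to $y$.
- If it has one node, replace it by a node of the same set, $A_1$ or $A_1'$, chosen with probability proportional to $x'$.

Each node $v\in A_1\cup A_1'$ is then present with probability $y_v+x'(v)=x(v)$.

After all pairs have been treated, $S$ meets the same fibers as before, once each, and its nodes in any fuzzy pair are nonadjacent. Hence $S$ is independent. Each $M_U$ either contains or is disjoint from each of the sets $A_1$ and $A_1'$, so $S$ still meets every $M_U$. Therefore $x\in P_{ID}(G)$. □

We close with the reason why we do not expect a comparable description for all circular-arc graphs. Place finite point sets $P_1,P_2,P_3$ in three disjoint segments of a circle, in clockwise order. Take every open clockwise arc from a point of $P_i$ to a point of $P_{i+1}$, with indices modulo 3, and let $G$ be the intersection graph of these arcs.

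For each point outside $P_1\cup P_2\cup P_3$, require equality in (2) for the clique of arcs through that point. This defines a face of $P_{ID}(G)$. Its vertices are the triples of arcs joining one point of each $P_i$. The face is therefore the set of line sums of the nonnegative $|P_1|\times|P_2|\times|P_3|$ arrays with total 1. Describing it means characterizing the feasible three-way line-sum transportation problems, and De Loera and Onn [10] showed that such problems represent all rational polytopes.
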